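\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The one-time cost of constraints in first order Lagrangian methods for smooth strongly convex programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the minimization of a smooth strongly convex function over a known convex set, subject to $p$ smooth convex constraints, given a bound on an optimal multiplier. An oracle returns the function values and one gradient of the Lagrangian, and only oracle calls are counted. Let $\kappa$ be the condition number of the Lagrangian over multipliers of the given size, and let $T$ be the logarithm of the inverse relative accuracy. We give a deterministic method that needs $O(\sqrt\kappa\,T+p^2\log^7(2p))$ calls. Thus the linear rate is that of the unconstrained fast gradient method, up to an absolute constant, and the constraints are paid for only once, however degenerate they are. We also prove that for $T\gtrsim\log p$ every deterministic method needs $\Omega(p\sqrt{T/\log p})$ calls on high-dimensional problems with $\kappa=9$ posed on a product of balls. Consequently, the term $p^2$ is optimal up to logarithms in a bound of this form. For $\kappa=9$ and $T\gtrsim\log^3p$, the deterministic complexity is $T+p\sqrt T$ up to a factor $O(\log p)$.
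\end{abstract}

\section{Introduction}

Convex programs with a strongly convex cost and complicated constraints are solved in real time in model predictive control and in resource allocation. Lagrangian methods suit these applications because they never form the Jacobian of the constraints. They evaluate the constraints and differentiate one weighted sum of them. With reverse mode differentiation, this costs a constant multiple of one evaluation \cite{GW}. How many such gradients are needed, compared with a problem without constraints?

Necoara, Patrascu and Nedi\'c \cite{NPN} certify inexact dual gradient and fast gradient methods by multiplying an outer and an inner iteration count. Their best total is $O(\epsilon^{-1/2}\log\frac1\epsilon)$ for accuracy $\epsilon$. The power $\epsilon^{-1/2}$ is unavoidable when the number $p$ of constraints is of order $\epsilon^{-1/2}$ or larger \cite{OX}. For smaller $p$, linear convergence is possible. The minimax method of Nesterov \cite[Section 2.3]{Nes} and the method of Zhang and Lan \cite{ZL} need $O(\sqrt\kappa\log\frac1\epsilon)$ full Jacobians, each of which amounts to $p+1$ Lagrangian gradients. Xu \cite{Xu} runs a cutting plane method on the multipliers and obtains $O(p\sqrt\kappa\log^3\frac1\epsilon)$ gradients; see also \cite{UKKL}. Fomin and Gasnikov \cite{FG} dispense with accurate inner solves within such an outer loop. The bundle methods of Lin and Zhang \cite{LZ} use bundles as large as the number of smooth pieces.

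In all the global linear rates that we know, the number of constraints multiplies $\log\frac1\epsilon$. Sequential quadratic programming with an approximate Jacobian and exact Lagrangian gradients \cite{DWBK} avoids recomputing the Jacobian, but its analysis is local and assumes a regular solution. We ask whether the factor $p$ can be removed from the rate globally, without regularity, and at what price.

\medskip
\noindent\textit{Contribution.}
We assume that the cost is smooth and strongly convex, that the constraints are smooth and convex, and that a multiplier bound is known (Assumption \ref{as}). The condition number $\kappa$ and the number of digits $T\approx\log\frac1\epsilon$ are defined in \eqref{eq:kT}.

\smallskip
\noindent$(i)$ We prove that $O(\sqrt\kappa\,T+p^2\log^7(2p))$ oracle calls suffice (Theorem \ref{th:main}). The constants are absolute. They do not involve the dimension, the size of the Jacobian, or any Hoffman or error bound constant.

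\smallskip
\noindent$(ii)$ We prove that the constraints cannot be paid for with $O(p)$ calls. For $T\gtrsim\log p$, every deterministic method needs $\Omega(p\sqrt{T/\log p})$ calls on some problem with $\kappa=9$ whose simple set is a product of balls (Theorem \ref{th:low}). Hence any bound $C\sqrt\kappa\,T+\varphi(p)$ for a deterministic method has $\varphi(p)=\Omega(p^2/\log p)$.

\smallskip
\noindent$(iii)$ We match this lower bound. For bounded $\kappa$ and $T\gtrsim\log^3p$, $O(T+p\sqrt{T\log p})$ calls suffice (Theorem \ref{th:cp} and Corollary \ref{cor}). In this regime, the cost of the constraints grows like the square root of the number of digits.

\smallskip
These are statements about oracle complexity. Our methods compute centroids in dimension $p+1$ and solve explicit convex subproblems over the simple set. This work is not counted, and we make no claim about running time.

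\medskip
\noindent\textit{Content.}
Section 2 states the problem and reduces it to a minimax problem. Section 3 presents two methods and combines them. Section 4 proves the lower bound.

\medskip
\noindent\textit{Notation.}
We write $\|\cdot\|$ for the Euclidean norm, $\Pi_V$ for the projection onto $V$, and $[a]_+=\max\{a,0\}$. The Jacobian $\nabla h(u)$ has rows $\nabla h_i(u)^T$. Vector inequalities hold coordinatewise. A function is $L$-smooth if its gradient is $L$-Lipschitz on the whole space. Logarithms are natural, and the constants in $O(\cdot)$ are absolute unless stated otherwise.

\section{Problem formulation}

We consider the problem
\begin{equation}\label{eq:P}
f^*=\min_{u\in U} f(u)\quad\text{s.t.}\quad g_i(u)\le0,\quad i=1,\dots,p,
\end{equation}
where $U\subseteq\R^n$ is a known closed convex set and $p\ge1$. Its Lagrangian is $\cL(u,\lambda)=f(u)+\ip{\lambda}{g(u)}$.

\begin{assumption}\label{as}
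The constants $\sigma,L_f,L_g,\Lambda,R$ and a point $u^0\in U$ are known, and:

\noindent(a) $f$ is $\sigma$-strongly convex with $\sigma>0$ and $L_f$-smooth, and each $g_i$ is convex and $L_g$-smooth.

\noindent(b) Problem \eqref{eq:P} is feasible, and its solution $u^*$ satisfies $\|u^0-u^*\|\le R$.

\noindent(c) There is $\lambda^*\ge0$ with $\min_U\cL(\cdot,\lambda^*)=f^*$ and $\|\lambda^*\|_1\le\Lambda$, where $\Lambda>0$.
\end{assumption}

The Slater condition implies that such a multiplier exists. We do not assume that it is unique.

\begin{definition}
A point $u\in U$ is $\epsilon$-optimal if $|f(u)-f^*|\le\epsilon$ and $\Lambda\max_i[g_i(u)]_+\le\epsilon$.
\end{definition}

Replacing $\epsilon$ by $\epsilon\min\{1,\Lambda/\sqrt p\}$ gives the criterion used in \cite{NPN}.

An \emph{oracle call} takes $(u,\lambda)\in\R^n\times\R^p_+$ and returns $f(u)$, $g(u)$ and $\nabla_u\cL(u,\lambda)$. A \emph{deterministic method} chooses its calls, its stopping time and its output as functions of the known data and the earlier answers. We set
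\begin{equation}\label{eq:kT}
L=L_f+2\Lambda L_g,\quad \kappa=\frac L\sigma,\quad T=\log\Big(e+\frac{LR^2}{\epsilon}\Big),\quad m=p+1,\quad P=2m\kappa.
\end{equation}

We use the standard exact penalty. Let $h_i=f+2\Lambda g_i$ for $i\le p$, let $h_m=f$, and let $X$ be the unit simplex in $\R^m$. Define
\[
F(u)=\max_{x\in X}\ip{x}{h(u)}=f(u)+2\Lambda\max_i[g_i(u)]_+.
\]
Each $h_i$ is $\sigma$-strongly convex and $L$-smooth. For $x\in X$, the function $\ip{x}{h}$ is the Lagrangian with $\lambda_i=2\Lambda x_i$. So one call returns $h(u)$ and $\nabla h(u)^Tx$, and $m$ calls return $\nabla h(u)$.

\begin{lemma}\label{le:pen}
Under Assumption \ref{as}, the following hold.

\noindent$(i)$ We have $\min_UF=F(u^*)=f^*$, and there is $x^*\in X$ with $\ip{x^*}{h(u)}\ge f^*$ on $U$. Every $u\in U$ with $F(u)\le f^*+\epsilon$ is $\epsilon$-optimal.

\noindent$(ii)$ Given $v$ with $\|v-u^*\|\le\rho$, $m$ calls produce $u^+\in U$ with $F(u^+)\le f^*+L\rho^2/2$.
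\end{lemma}

\begin{proof}
$(i)$ Take $x^*_i=\lambda_i^*/(2\Lambda)$ for $i\le p$, so that $\ip{x^*}{h}=\cL(\cdot,\lambda^*)$. Put $\xi=\Lambda\max_i[g_i(u)]_+$. On $U$ we have $f(u)\ge f^*-\xi$, and hence $F(u)=f(u)+2\xi\ge f^*+\xi$. All claims follow.

$(ii)$ Let $u^+$ minimize $\max_i\{h_i(v)+\ip{\nabla h_i(v)}{u-v}\}+\frac L2\|u-v\|^2$ over $U$. This function majorizes $F$, and its value at $u^*$ is at most $f^*+L\rho^2/2$.
\end{proof}

We also use two published facts.

\smallskip
\noindent\textbf{Fact 1} \cite{BT}. Let $\Psi$ be the sum of a convex $L$-smooth function and a known proper closed convex function, and let the starting point be within $\rho$ of a minimizer. After $k$ gradients, FISTA has error at most $2L\rho^2/(k+1)^2$.

If $\Psi$ is $\sigma$-strongly convex, then $\lceil4\sqrt\kappa\rceil$ steps halve the distance to the minimizer. With restarts, error $\delta\le\sigma\rho^2/2$ is therefore reached after $O(\sqrt\kappa\log(\sigma\rho^2/\delta))$ gradients.

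\smallskip
\noindent\textbf{Fact 2} \cite{Gru}. A convex subset of a convex body $Y$ that does not contain the centroid of $Y$ has volume at most $(1-1/e)\operatorname{vol}Y$.

\section{Inexact Lagrangian methods with stored Jacobians}

Section 3.1 contains the method that removes $p$ from the rate. Its additive term depends on $\kappa$. Section 3.2 gives an auxiliary method for $\kappa$ large compared with $p^2$, and Section 3.3 combines the two.

\subsection{Complexity of an inexact dual cutting plane method}

An ordinary dual cutting plane method locates the multiplier to $T$ digits and spends about $p$ cuts on each digit. We locate it only to a fixed resolution $r$. Within distance $r$ of a trial multiplier, an old Jacobian remains accurate enough for about $\log\frac1r$ further digits of the primal solution. So about $p\log\frac1r$ cuts and $T/\log\frac1r$ Jacobians suffice for the whole run. Balancing these two costs produces $\sqrt T$.

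The method combines several known devices: the centre of gravity method \cite{Lev,New}, a trust region for the multipliers \cite{MHB}, and the correction of an old Jacobian by an exact Lagrangian gradient \cite{DWBK}. Bounding the number of cuts by the volume of a padded set is an idea from contextual search \cite{GGK}.

Let $B$ be the unit $\ell_1$ ball of $\R^m$. For $y\in X+rB$ define
\[
N(y)=X\cap(y+rB),\qquad \psi(u,y)=\max_{x\in N(y)}\ip{x}{h(u)}.
\]
The function $\psi$ is $\sigma$-strongly convex in $u$ and satisfies $\psi(u,y)\le F(u)$. It is concave and polyhedral in $y$, because the graph of $N$ is a polytope. One call at $u$ determines $\psi(u,\cdot)$.

\medskip
\noindent\textbf{Algorithm IDCP}
\smallskip\hrule\smallskip
\noindent Given an integer $s\ge1$, set $r=P^{-s-7}$, $Y=X+rB$, $v=u^0$, $\rho=R$. Run the following phase for $k=0,\dots,\lceil T/\log P\rceil-1$.
\begin{enumerate}
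\item If $s$ divides $k$, compute and store $A=\nabla h(v)$. Set
\[
V=\{u\in U:\|u-v\|\le\rho\},\qquad \delta=\frac{\sigma\rho^2}{96mP^2},\qquad b=-\infty.
\]
\item Let $y$ be the centroid of $Y$, and pick $\bar x\in N(y)$. Use Fact 1, starting at $v$, to find $\hat u\in V$ that minimizes over $V$, to within $\delta$,
\[
\hat\psi(u)=\ip{\bar x}{h(u)}+\max_{x\in N(y)}\ip{x-\bar x}{h(v)+A(u-v)}.
\]
\item If $\psi(\hat u,y)-3\delta>b$, set $b=\psi(\hat u,y)-3\delta$ and $v^+=\hat u$.
\item If $\psi(\hat u,y')\le b+12m\delta$ for all $y'\in Y$, set $v=v^+$, replace $\rho$ by $\rho/P$, and end the phase. Otherwise \emph{cut}: replace $Y$ by $\{y'\in Y:\psi(\hat u,y')\ge b\}$ and return to Step 2.
\end{enumerate}
Output the point of Lemma \ref{le:pen}$(ii)$ for the last $v$.
\smallskip\hrule\medskip

The set $Y$ is never reset between phases.

\begin{theorem}\label{th:cp}
Under Assumption \ref{as}, IDCP returns an $\epsilon$-optimal point after
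\begin{equation}\label{eq:cp}
O\Big(\sqrt\kappa\,T+ms\sqrt\kappa\log^2P+\frac{mT}{s\log P}\Big)
\end{equation}
oracle calls. For $s=\lceil T^{1/2}\kappa^{-1/4}\log^{-3/2}P\rceil$, this is
\begin{equation}\label{eq:cp2}
O\big(\sqrt\kappa\,T+p\,\kappa^{1/4}\sqrt{T\log P}+p\sqrt\kappa\log^2P\big).
\end{equation}
\end{theorem}

\begin{proof}
We show by induction that
\begin{equation}\label{eq:inv}
\|v-u^*\|\le\rho,\qquad x^*+rB\subseteq Y.
\end{equation}
Both relations hold initially. The first gives $u^*\in V$.

\emph{Accuracy of Step 2.} The matrix $A$ was computed at a point $v'$ with $\|v'-u^*\|\le\rho'$, where $\rho\le\rho'\le P^{s-1}\rho$. Every point of $V$ is within $3\rho'$ of $v'$. Integrating along $[v,u]$ gives
\[
\|h(u)-h(v)-A(u-v)\|_\infty\le3L\rho'\rho\qquad\forall u\in V.
\]
Since $\|x-\bar x\|_1\le2r$ on $N(y)$, we obtain on $V$
\[
|\hat\psi(u)-\psi(u,y)|\le6rL\rho'\rho\le6P^{-8}L\rho^2\le\delta.
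\]
The last inequality is equivalent to $P^5\ge288$, which holds as $P\ge4$. Therefore
\begin{equation}\label{eq:acc}
\psi(\hat u,y)-3\delta\le\min_V\psi(\cdot,y)\le\psi(u^*,y)\le f^*.
\end{equation}
In particular, $b\le f^*$ at all times.

\emph{Cuts are valid.} If $y'\in x^*+rB$, then $x^*\in N(y')$. Hence
\begin{equation}\label{eq:valid}
\psi(\hat u,y')\ge\ip{x^*}{h(\hat u)}\ge f^*\ge b,
\end{equation}
so no cut removes $y'$.

\emph{The end of a phase.} The test in Step 4 at $y'=x^*$, together with \eqref{eq:valid}, gives $f^*\le b+12m\delta$. Let $y$ be the centroid that produced $v^+$, and let $u_y$ minimize $\psi(\cdot,y)$ over $V$. By \eqref{eq:acc}, $\psi(u_y,y)\ge b$. Both $\psi(u^*,y)$ and $\psi(v^+,y)$ are at most $b+12m\delta$. By strong convexity, $u^*$ and $v^+$ are within $\sqrt{24m\delta/\sigma}=\rho/(2P)$ of $u_y$. Thus $\|v^+-u^*\|\le\rho/P$, and \eqref{eq:inv} is preserved.

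\emph{The number of cuts.} Suppose that a cut replaces $Y$ by $Y^+$. Then some $y_1\in Y$ has $\psi(\hat u,y_1)>b+12m\delta$. Put $\theta=1/(4m)$. By concavity, on the convex set $(1-\theta)Y^++\theta y_1\subseteq Y$ we have
\[
\psi(\hat u,\cdot)>b+3\delta\ge\psi(\hat u,y).
\]
So this set does not contain the centroid $y$. By Fact 2 and $(1-\theta)^m\ge3/4$,
\[
\operatorname{vol}Y^+\le\tfrac43(1-1/e)\operatorname{vol}Y\le0.85\operatorname{vol}Y.
\]
Initially $Y\subseteq2B$, and $Y$ always contains a translate of $rB$. Hence the whole run makes $O(m\log\frac2r)=O(ms\log P)$ cuts. In particular, every phase ends.

\emph{The number of calls.} Step 2 is executed once per cut and once more per phase. The second term of $\hat\psi$ is a known convex function, so each execution costs $O(\sqrt\kappa\log P)$ calls by Fact 1. There are at most $1+T/\log P$ phases and at most $3+T/(s\log P)$ Jacobians, including the one for the output. This proves \eqref{eq:cp}, and substituting $s$ gives \eqref{eq:cp2}.

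At the end $\rho\le Re^{-T}$, so the output is $\epsilon$-optimal by Lemma \ref{le:pen}.
\end{proof}

Thus, for fixed $p$ and $\kappa$, the terms of \eqref{eq:cp2} that involve $p$ are $O(\sqrt T)$. The choice $s=\lceil m/\sqrt\kappa\rceil$ in \eqref{eq:cp} gives instead
\begin{equation}\label{eq:cp3}
O\big(\sqrt\kappa\,T+(m^2+m\sqrt\kappa)\log^2P\big),
\end{equation}
whose second term does not depend on the accuracy.

\subsection{Complexity of an auxiliary method with lazy row updates}

To remove $m\sqrt\kappa$ from \eqref{eq:cp3}, we need a method that spends $O(\sqrt\kappa)$ calls per digit when $\kappa$ is large. We use an accelerated step \cite{AT} with an extragradient correction \cite{Nem04}. Rows of the Jacobian are recomputed on a dyadic schedule, similar to the lazy updates of interior point methods \cite{LV}.

\begin{lemma}\label{le:lazy}
Let $V$ be a compact convex set of diameter at most $1$. Let $h_1,\dots,h_m$ be convex and $M$-smooth with $M\ge1$, and let $F=\max_ih_i$. Given $u^0\in V$ with $F(u^0)\le\min_VF+1$, a deterministic method finds $u\in V$ with $F(u)\le\min_VF+\frac12$ using $O(\sqrt M+m\log^5(m+M))$ calls.
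\end{lemma}

We first describe the method. Set
\[
\nu=2^{-Q},\quad\mu=\frac1{4mQ},\quad\eta=\frac1{(50Q)^2},\quad\tau=\frac1{5\sqrt M},\quad\alpha=\frac1{34M\tau},\quad K=\Big\lceil\frac9\tau\Big\rceil.
\]
Here $Q=\lceil C\log(m+M)\rceil$, and the absolute constant $C$ is so large that
\begin{equation}\label{eq:Q}
m\nu\le\tfrac12,\qquad M\nu\le\mu\eta,\qquad K+3\cdot10^5mQ^4+1<2^Q.
\end{equation}
Define
\[
\beta(x)=\mu\sum_i\log(1+x_i/\nu),\qquad \phi(t)=\max_{x\in X}\{\ip xt+\beta(x)\},\qquad\Phi=\phi\circ h.
\]
Since $0\le\beta\le\frac14$ on $X$, we have $F\le\Phi\le F+\frac14$.

Let $x(t)$ be the maximizer in $\phi(t)$, and put $\omega_i(t)=x_i(t)+\nu$. We abbreviate $x(h(u))$ and $\omega(h(u))$ to $x[u]$ and $\omega[u]$. For each $i$, the method stores a row $a_i$ of a matrix $A$ and a weight $q_i$. To \emph{refresh} row $i$ at $u$ means to set $a_i=\nabla h_i(u)$ and $q_i=\omega_i[u]$.

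Let $\phi_q$ be defined like $\phi$, but with the \emph{caps} $x_i+\nu\le2q_i$ added to the constraints. Put $\chi(t)=\max_i\omega_i(t)/q_i$. Then $\phi_q(t)=\phi(t)$ whenever $\chi(t)\le2$.

For two points $u,u'$ with midpoint $\bar u$, write
\[
\gamma(u,u')=\tfrac12\big(h(u)+h(u')\big)-h(\bar u)\ge0.
\]
The pair $(u,u')$ \emph{marks} row $i$ if at least one of the following holds:
\[
x_i[\bar u]\,\gamma_i(u,u')>\mu\eta,\qquad\Big|\log\frac{\omega_i[\bar u]}{\omega_i[u]}\Big|>\sqrt\eta,\qquad\Big|\log\frac{\omega_i[\bar u]}{\omega_i[u']}\Big|>\sqrt\eta.
\]
Testing a pair takes one call, at $\bar u$.

\medskip
\noindent\textbf{Algorithm LRU}
\smallskip\hrule\smallskip
\noindent Refresh all rows at $u^0$ and set $z=u^0$. For $k=0,1,\dots$, write $u=u^k$ and do the following.
\begin{enumerate}
\item If $k\ge1$, test the pair $(u^{k-2^j},u^k)$ for each $j\ge0$ with $2^j\mid k$. If some rows are marked, refresh them at $u$. In that case, let $u^{k+1}$ minimize $\Phi$ among $u$ and the midpoints just tested, and skip Steps 2 and 3.
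\item Put $\bar x=x[u]$, $y=(1-\tau)u+\tau z$ and $\gamma=\gamma(u,y)$. Put $c=(\nabla h(u)-A)^T\bar x$ and $t(\zeta)=h(y)+\gamma/4+\tau A(\zeta-z)$. Compute
\[
\hat z=\arg\min_{\zeta\in V}\Big\{\frac{\phi_q(t(\zeta))}\tau+\ip c\zeta+\frac{\|\zeta-z\|^2}{2\alpha}\Big\}.
\]
Let $x^+$ be the maximizer in $\phi_q(t(\hat z))$. Put $w=(1-\tau)u+\tau\hat z$ and $z^+=\Pi_V(z-\alpha\nabla h(y)^Tx^+)$.
\item Distinguish three cases.

(a) If $\phi_q(h(w))\ge\Phi(u)$, set $u^{k+1}=u$ and $z=z^+$.

(b) Otherwise, if $\chi(h(w))\le2$, set $u^{k+1}=w$ and $z=z^+$.

(c) Otherwise, bisect $[u,w]$ $Q$ times, keeping $\chi\circ h\le\frac32$ at the left end $u_l$ and $\chi\circ h>\frac32$ at the right end $u_r$. Find $\theta\in[0,1]$ with $\chi((1-\theta)h(u_l)+\theta h(u_r))=\frac32$. Set $u^{k+1}=(1-\theta)u_l+\theta u_r$.
\end{enumerate}
Stop after $K$ iterations of type (a) or (b), and output the last point.
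\smallskip\hrule\medskip

\begin{proof}[Proof of Lemma \ref{le:lazy}]
We analyse the iterations $k<2^Q$, and show in part 5 that there are no others.

\emph{1. Preliminary inequalities.} A convex $M$-smooth function exceeds its linearization at $\bar u$ by at least $\|\nabla h_i(\cdot)-\nabla h_i(\bar u)\|^2/(2M)$ \cite[Theorem 2.1.5]{Nes}. Averaging this at $u$ and $u'$ gives
\begin{equation}\label{eq:coco}
\|\nabla h_i(u)-\nabla h_i(u')\|^2\le8M\gamma_i(u,u').
\end{equation}

Let $\omega=\omega(t)$, $\omega'=\omega(t')$ and $Z^2=\sum_i(\omega_i-\omega_i')^2/(\omega_i\omega_i')$. Adding the optimality conditions for $x(t)$ and $x(t')$, and using Cauchy--Schwarz, we get
\[
\mu Z^2\le\ip{t-t'}{\omega-\omega'}\le\|t-t'\|_\infty Z\Big(\sum_i\omega_i\omega_i'\Big)^{1/2}\le2\|t-t'\|_\infty Z.
\]
Since $|\log(a/b)|\le|a-b|/\sqrt{ab}$, it follows that
\begin{equation}\label{eq:stab}
|\log\omega_i(t)-\log\omega_i(t')|\le2\|t-t'\|_\infty/\mu.
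\end{equation}

Put $H(a)=a-1-\log a$. The optimality of $x[u]$ gives
\[
\ip{x[\bar u]}{h(u)}+\beta(x[\bar u])\le\Phi(u)-\mu\sum_iH(\omega_i[\bar u]/\omega_i[u]),
\]
and the same holds for $u'$. Average the two inequalities. Note that $H(a)\ge\eta/3$ when $|\log a|>\sqrt\eta$. Hence, if the pair $(u,u')$ marks $n'$ rows,
\begin{equation}\label{eq:mark}
\tfrac12\big(\Phi(u)+\Phi(u')\big)-\Phi(\bar u)\ge n'\mu\eta/6.
\end{equation}

\emph{2. Unmarked rows are accurate.} Suppose that iteration $k$ reaches Step 2, and that row $i$ was last refreshed at iteration $k_0$. The interval $[k_0,k]$ is a union of at most $2Q$ consecutive dyadic intervals. Each of them was tested and did not mark row $i$.

At all their endpoints and midpoints, therefore, $|\log(\omega_i/q_i)|\le5Q\sqrt\eta=0.1$. In particular,
\begin{equation}\label{eq:chi}
\chi(h(u^k))\le e^{0.1},\qquad\sum_iq_i\le e^{0.1}(1+m\nu)\le2.
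\end{equation}
For each of these pairs, $\gamma_i\le M/8$, so \eqref{eq:Q} gives $\omega_i[\bar u]\gamma_i\le\mu\eta+\nu M/8\le2\mu\eta$. By \eqref{eq:coco} and the triangle inequality,
\[
\|\nabla h_i(u^k)-a_i\|^2\le(2Q)^2\cdot\frac{16e^{0.1}M\mu\eta}{q_i}\le\frac{M\mu}{32q_i}.
\]
Put $E=\nabla h(u^k)-A$ and $\|\xi\|_q^2=\mu\sum_i\xi_i^2/(4q_i^2)$. By Cauchy--Schwarz and \eqref{eq:chi},
\begin{equation}\label{eq:E}
\|E^T\xi\|^2\le\tfrac M4\|\xi\|_q^2\qquad\forall\xi\in\R^m.
\end{equation}
On the capped set, $\beta$ is $1$-strongly concave in the norm $\|\cdot\|_q$. By \eqref{eq:chi}, this set contains $\bar x$, and $\phi_q(h(u^k))=\Phi(u^k)$.

\emph{3. The accelerated step.} Let $u^\circ$ minimize $F$ over $V$. We claim that
\begin{equation}\label{eq:step}
\phi_q(h(w))\le(1-\tau)\Phi(u)+\tau\Phi(u^\circ)+17M\tau^2\big(\|z-u^\circ\|^2-\|z^+-u^\circ\|^2\big).
\end{equation}
Introduce
\[
d=w-y=\tau(\hat z-z),\quad E'=\nabla h(y)-\nabla h(u),\quad\Gamma=\ip{x^+}\gamma,\quad S=\|x^+-\bar x\|_q^2,
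\]
and the affine function $\ell(\xi)=\ip{x^+}{h(y)+\nabla h(y)(\xi-y)}+\beta(x^+)$.

By \eqref{eq:coco}, $|(E'd)_i|\le\gamma_i/4+8M\|d\|^2$. Smoothness then gives
\[
h_i(w)\le t_i(\hat z)+(Ed)_i+8.5M\|d\|^2.
\]
Strong concavity and \eqref{eq:E} give
\[
\phi_q(t(\hat z)+Ed)\le\phi_q(t(\hat z))+\ip{x^+}{Ed}+M\|d\|^2/8.
\]
Moreover, $\ell(w)=\phi_q(t(\hat z))+\ip{x^+}{Ed+E'd-\gamma/4}$. The function $\phi_q$ is nondecreasing and commutes with adding a constant to all coordinates. So these relations yield
\begin{equation}\label{eq:s1}
\phi_q(h(w))\le\ell(w)+\Gamma/2+17M\|d\|^2.
\end{equation}

By convexity, $h(u)-h(y)-\nabla h(y)(u-y)\ge2\gamma$. Together with strong concavity, this gives
\begin{equation}\label{eq:s2}
\ell(u)\le\Phi(u)-2\Gamma-S/2,\qquad\ell(u^\circ)\le\Phi(u^\circ).
\end{equation}

Let $v=\nabla h(y)^Tx^+$ and $\hat v=A^Tx^++c$. The optimality condition for $\hat z$ says that $\hat z=\Pi_V(z-\alpha\hat v)$. The projection inequalities for $z^+$ and $\hat z$ are
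\begin{align*}
2\alpha\ip v{z^+-u^\circ}&\le\|z-u^\circ\|^2-\|z^+-u^\circ\|^2-\|z^+-z\|^2,\\
2\alpha\ip{\hat v}{\hat z-z^+}&\le\|z^+-z\|^2-\|\hat z-z^+\|^2-\|\hat z-z\|^2.
\end{align*}
Adding $2\alpha\ip{v-\hat v}{\hat z-z^+}\le\alpha^2\|v-\hat v\|^2+\|\hat z-z^+\|^2$ to their sum, we get
\begin{equation}\label{eq:s3}
2\alpha\ip v{\hat z-u^\circ}\le\|z-u^\circ\|^2-\|z^+-u^\circ\|^2-\|\hat z-z\|^2+\alpha^2\|v-\hat v\|^2.
\end{equation}
Here $v-\hat v=E'^Tx^++E^T(x^+-\bar x)$. By \eqref{eq:coco} and \eqref{eq:E}, $\|v-\hat v\|^2\le16M\Gamma+MS/2$.

Now write $\ell(w)=(1-\tau)\ell(u)+\tau\ell(u^\circ)+\tau\ip v{\hat z-u^\circ}$ and combine \eqref{eq:s1}--\eqref{eq:s3}. The terms in $\|d\|^2$ cancel, because $\tau/(2\alpha)=17M\tau^2$. The terms in $\Gamma$ and $S$ add up to at most
\[
\frac\Gamma2+\frac{16\Gamma+S/2}{68}-(1-\tau)\Big(2\Gamma+\frac S2\Big)\le0.
\]
This proves \eqref{eq:step}.

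\emph{4. Monotonicity and case (c).} In case (c), the bisection can start by \eqref{eq:chi}, and $\theta$ exists by continuity. The vectors $h(u^{k+1})$ and $(1-\theta)h(u_l)+\theta h(u_r)$ differ by at most $M4^{-Q}/8\le\mu/20$ in each coordinate. By \eqref{eq:stab},
\[
1.35\le\chi(h(u^{k+1}))\le1.66.
\]
The upper bound and the convexity of $\phi_q\circ h$ give $\Phi(u^{k+1})=\phi_q(h(u^{k+1}))\le\Phi(u^k)$. The lower bound and \eqref{eq:chi} show that the next iteration marks a row.

In all other cases, $\Phi(u^{k+1})\le\Phi(u^k)$ is immediate. So $\Phi(u^k)$ is nonincreasing, and its total decrease is at most $5/4$.

\emph{5. Counting.} If a tested pair $(u^a,u^b)$ marks $n'\ge1$ rows, then \eqref{eq:mark} and Step 1 give
\[
n'\mu\eta/6\le\Phi(u^a)-\Phi(u^{b+1}).
\]
For a fixed length $b-a=2^j$, the intervals $[a,b+1]$ cover each unit step at most twice. Summing over the at most $Q$ lengths, the number of marks is at most
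\[
\frac{15Q}{\mu\eta}=1.5\cdot10^5mQ^4.
\]
This bounds the number of iterations that end in Step 1. Up to one, it also bounds the number of iterations of type (c). By \eqref{eq:Q}, the method stops before iteration $2^Q$.

On average, an iteration tests at most two pairs. Each refreshed row costs one call, Step 2 costs $O(1)$ calls, and case (c) costs $O(Q)$ calls. The total is $O(K+mQ^5)$.

\emph{6. Accuracy.} In cases (a) and (b), $\Phi(u^{k+1})\le\phi_q(h(w))$, and $z$ changes only in these cases. Sum \eqref{eq:step} over these $K$ iterations and use monotonicity. The output $u$ satisfies
\[
\tau K\big(\Phi(u)-\Phi(u^\circ)\big)\le\tfrac54+17M\tau^2\le\tfrac94.
\]
Hence $F(u)\le\Phi(u)\le\Phi(u^\circ)+\frac14\le F(u^\circ)+\frac12$.
\end{proof}

\subsection{Complexity of the combined method}

\begin{theorem}\label{th:main}
Under Assumption \ref{as}, a deterministic method returns an $\epsilon$-optimal point of \eqref{eq:P} after
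\[
O\big(\sqrt\kappa\,T+p^2\log^7(2p)\big)
\]
oracle calls.
\end{theorem}

\begin{proof}
Suppose first that $\sqrt\kappa<m\log^5P$. Then $P<2m^3\log^{10}P$, so $\log P=O(\log m)$. The bound \eqref{eq:cp3} for IDCP gives the claim.

Suppose now that $\sqrt\kappa\ge m\log^5P$. By Lemma \ref{le:pen}$(ii)$, $m$ calls give $u\in U$ with $F(u)-f^*\le\Delta$, where $\Delta=LR^2/2$. Whenever such a bound holds, strong convexity shows that
\[
V=\{u'\in U:\|u'-u\|\le\sqrt{2\Delta/\sigma}\}
\]
contains $u^*$. Divide $h$ by $\Delta$ and all lengths by $2\sqrt{2\Delta/\sigma}$. Lemma \ref{le:lazy} then applies with $M=8\kappa$. It halves $\Delta$ using $O(\sqrt\kappa+m\log^5P)=O(\sqrt\kappa)$ calls. After $O(T)$ halvings, $\Delta\le\epsilon$, and Lemma \ref{le:pen}$(i)$ applies.
\end{proof}

Thus the constraints affect the rate only through the curvature $2\Lambda L_g$ that they add to the Lagrangian. The first term cannot be improved at high accuracy. Even without constraints, deterministic methods need $\Omega(\sqrt{L_f/\sigma}\,\log(\sigma R^2/\epsilon))$ gradients when $L_f\ge2\sigma$, $\epsilon$ is small and $n$ is large \cite{NY}. We now turn to the second term.

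\section{Lower complexity bounds}

Affine constraints are revealed by $p+1$ calls, so one might expect an additive cost of order $p$. Nonlinear constraints can instead present a new linear system each time the method gets closer to the solution.

We build $J$ nested stages. Each is a rotated bidiagonal chain of the kind used in \cite{Nem92,OX}, and takes $\Omega(p)$ calls to traverse. The solution of each stage lies on the boundary of $U$. This leaves a full-dimensional set of optimal multipliers, which the next stage uses again. The set shrinks by a factor polynomial in $p$ per stage, so stage $j$ occupies $O(j\log p)$ digits.

\begin{theorem}\label{th:low}
There are absolute constants $c,C_0>0$ with the following property. Let $p\ge4$, $\sigma=\frac12$, $L_f=L_g=\frac32$ and $\Lambda=R=1$, so that $\kappa=9$. Let $\epsilon$ be such that $T\ge C_0\log p$.

Then there is a product $U$ of Euclidean balls, of dimension $O(p^2T)$, on which every deterministic method fails to find an $\epsilon$-optimal point of some problem \eqref{eq:P} with fewer than
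\[
c\,p\sqrt{T/\log p}
\]
calls. This problem satisfies Assumption \ref{as} with $u^0=0$, and the Slater condition.
\end{theorem}

\begin{proof}
\emph{1. The family of problems.} Let $l=\lfloor p/2\rfloor$ and $k=\lfloor l/2\rfloor$, so that $k\ge p/8$. For an integer $J\ge1$, to be chosen later, set
\[
\eta=\frac1{24k},\qquad\theta=\frac1{8l^2},\qquad r_0=1,\qquad r_j=\frac{\eta\,\theta^j}{10}\,r_{j-1}\quad(1\le j\le J).
\]
The variable is $u=(s,v)$. Here $s\in\R$, and $v$ consists of blocks $v_{j,i}\in\R^{Jk+1}$ for $1\le j\le J$ and $1\le i\le k$. Let
\[
U=\{u:\ 0\le s\le1,\ \|v_{j,i}\|\le r_j\ \ \forall j,i\}.
\]

A problem in the family is specified by unit vectors $w_{j,i}\in\R^{Jk+1}$ and, for each $j$, by orthonormal vectors $c_{j,1},\dots,c_{j,k}\in\R^l$. Put $t_{j,i}=\ip{w_{j,i}}{v_{j,i}}$, with the conventions $t_{j,0}=r_j$, $t_{0,k}=1$ and $c_{j,0}=c_{j,k+1}=0$. Define
\begin{align*}
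e_j(v)&=\eta r_{j-1}^2\Big(1-\cos\frac{t_{j-1,k}}{r_{j-1}}\Big)\sum_{i=1}^k\Big(\sin\frac{t_{j,i}}{r_{j-1}}-\sin\frac{t_{j,i-1}}{r_{j-1}}\Big)c_{j,i},\\
y_j&=y_{j-1}-\theta^j\sum_{i=1}^k(k+1-i)\,c_{j,i},\qquad y_0=0.
\end{align*}
Since $\|y_j-y_{j-1}\|\le k^{3/2}\theta^j$, we have
\begin{equation}\label{eq:y}
\|y_{j'}-y_j\|\le\frac{\theta^j}{4\sqrt l}\qquad\text{for }j'\ge j\ge0.
\end{equation}

Let $D^2=k\sum_{j=1}^Jr_j^2\le1$. The cost and the $2l$ constraints are
\begin{align*}
f(u)&=s+\tfrac12s^2+\tfrac12\|v\|^2-\sum_j\ip{y_{j-1}}{e_j(v)},\\
g_a^\pm(u)&=\tfrac12(\|v\|^2-D^2)-s\pm\sum_j\big(e_j(v)\big)_a,\qquad a=1,\dots,l.
\end{align*}
If $p$ is odd, add the constant constraint $-1\le0$. For a multiplier $\lambda=(\lambda^+,\lambda^-)$, the part of $\cL(u,\lambda)$ that depends on the hidden vectors is
\begin{equation}\label{eq:hid}
\sum_j\ip{\lambda^+-\lambda^--y_{j-1}}{e_j(v)}.
\end{equation}

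\emph{2. Smoothness and convexity.} Let $\|\xi\|\le1$, and put $b_i=\ip\xi{c_{j,i}-c_{j,i+1}}$ for $0\le i\le k$. Then $\|b\|\le2$ and $\|b\|_1\le2\sqrt k$. Also
\[
\ip\xi{e_j}=\eta r_{j-1}^2\Big(1-\cos\frac{t_{j-1,k}}{r_{j-1}}\Big)\sum_{i=0}^kb_i\sin\frac{t_{j,i}}{r_{j-1}}.
\]
In the variables $t$, the Hessian of this function has a diagonal part of norm at most $\eta\max\{4,2\sqrt k\}$. Its remaining part has norm at most $2\eta$. So its norm is at most $6\eta k$.

Each block of $v$ occurs in at most two of the $e_j$. Hence the Hessian of $\sum_j\ip{\xi_j}{e_j}$ has norm at most $12\eta k=\frac12$ whenever all $\|\xi_j\|\le1$. By \eqref{eq:y}, Assumption \ref{as}(a) holds with the stated constants.

At $v=0$ we have $e_j=0$ for $j\ge2$, and $\|e_1\|\le\eta$. Thus $(\frac12,0)$ is a Slater point in the interior of $U$.

\emph{3. The solution.} Let $u^*$ have $s=0$ and $v_{j,i}=r_jw_{j,i}$. Then $t_{j,i}=r_j$ for all $i$, so every $e_j$ vanishes and $g^\pm(u^*)=0$. Let $\lambda^*=([y_J]_+,[-y_J]_+)$. By \eqref{eq:y}, $\|\lambda^*\|_1\le\frac14$.

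The derivative of $\cL(\cdot,\lambda^*)$ in $s$ at $u^*$ is $1-\|\lambda^*\|_1>0$. Its gradient in the block $(j,i)$ is $w_{j,i}$ times
\begin{equation}\label{eq:kkt}
(1+\|\lambda^*\|_1)r_j+\eta r_{j-1}(1-\cos1)\cos\Big(\frac{r_j}{r_{j-1}}\Big)\ip{y_J-y_{j-1}}{c_{j,i}-c_{j,i+1}}.
\end{equation}
The term $e_{j+1}$ contributes nothing here, because the sum in its definition vanishes at $u^*$.

By construction, $\ip{y_j-y_{j-1}}{c_{j,i}-c_{j,i+1}}=-\theta^j$. With \eqref{eq:y}, the inner product in \eqref{eq:kkt} is therefore at most $-\theta^j/2$. The product of the two trigonometric factors is at least $0.4$. So \eqref{eq:kkt} is at most $2r_j-\eta\theta^jr_{j-1}/5=0$.

It follows that $-\nabla_u\cL(u^*,\lambda^*)$ lies in the normal cone of $U$ at $u^*$. Thus $(u^*,\lambda^*)$ is a saddle point, and Assumption \ref{as}(b),(c) holds.

The function $\cL(\cdot,\lambda^*)$ is $\frac12$-strongly convex, so every $\epsilon$-optimal $u$ satisfies
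\begin{equation}\label{eq:dist}
\tfrac14\|u-u^*\|^2\le\cL(u,\lambda^*)-f^*\le2\epsilon.
\end{equation}

\emph{4. The resisting oracle.} Suppose that the method makes fewer than $Jk$ calls. Treat its output as one more call, and repeat that call until there are $Jk$ in all. Divide the calls into $J$ consecutive stages of $k$ calls.

For a call $(u,\lambda)$ in stage $j$, put $\xi=\lambda^+-\lambda^--y_{j-1}$. This vector is known, since $y_{j-1}$ depends only on earlier stages. On receiving the $i$-th call of stage $j$, make two choices:
\begin{itemize}
\item choose $w_{j,i}$ orthogonal to the $(j,i)$ blocks of all points queried so far, including the present one;
\item choose $c_{j,i}$ orthogonal to $c_{j,1},\dots,c_{j,i-1}$ and to the vectors $\xi$ of the first $i-1$ calls of this stage.
\end{itemize}
Both are possible, since there are at most $Jk$ conditions in $\R^{Jk+1}$ and at most $2k-2$ conditions in $\R^l$.

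We check that the answer to this call does not depend on later choices. Whatever they are, at the queried point $t_{j,i'}=0$ for $i'\ge i$, and $t_{j',i'}=0$ for all $j'>j$ and $i'\ge1$. There are three kinds of terms.
\begin{itemize}
\item For $j'<j$, the function $e_{j'}$ is already fixed.
\item For $j'>j$, both $e_{j'}$ and its Jacobian vanish, because $t_{j'-1,k}=0$ and $1-\cos$ has a double zero at $0$.
\item In the value of $e_j$, the terms with $i'>i$ vanish. These terms are also absent from the function $\ip\xi{e_j}$, because $\ip\xi{c_{j,i'}}=0$ for $i'>i$. The remaining terms involve only vectors that are already fixed.
\end{itemize}
By \eqref{eq:hid}, the answer is determined. All answers are therefore those of the final problem.

The output has $t_{J,k}=0$, so its distance to $u^*$ is at least $r_J$. By \eqref{eq:dist}, it is not $\epsilon$-optimal if $\epsilon<r_J^2/8$.

\emph{5. The choice of $J$.} We have
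\[
\log\frac1{r_J}=J\log\frac{10}\eta+\frac{J(J+1)}2\log\frac1\theta=O(J^2\log p).
\]
So $\epsilon<r_J^2/8$ holds for $J=\lfloor\sqrt{T/(C_0\log p)}\rfloor\ge1$, provided that $C_0$ is large enough. The number of calls needed is then at least $Jk\ge c\,p\sqrt{T/\log p}$. The dimension is $1+Jk(Jk+1)=O(p^2T)$.
\end{proof}

\begin{corollary}\label{cor}
$(i)$ Fix $C>0$. Suppose that a deterministic method solves every problem satisfying Assumption \ref{as}, for every $\epsilon$, with at most $C\sqrt\kappa\,T+\varphi(p)$ calls. Then
\[
\varphi(p)\ge\frac{c^2p^2}{12\,C\log p}\qquad\text{for all sufficiently large }p.
\]

\noindent$(ii)$ Fix the constants of Theorem \ref{th:low}, and let $p\ge4$ and $T\ge C_0\log^3p$. The deterministic worst-case number of calls, over all dimensions and all sets $U$, is
\[
\Omega\big(T+p\sqrt{T/\log p}\big)\qquad\text{and}\qquad O\big(T+p\sqrt{T\log p}\big).
\]
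\end{corollary}

\begin{proof}
$(i)$ Apply Theorem \ref{th:low} with $T=c^2p^2/(36C^2\log p)$. The lower bound is $c^2p^2/(6C\log p)$, and $C\sqrt\kappa\,T=3CT$ is half of it.

$(ii)$ The upper bound is \eqref{eq:cp2}, since $p\log^2p=O(p\sqrt{T\log p})$ in this range. The lower bound combines Theorem \ref{th:low} with the unconstrained bound of \cite{NY}, applied with inactive constant constraints.
\end{proof}

Thus, for deterministic methods and uniformly in $\kappa$, the one-time cost of $p$ smooth constraints is $p^2$ Lagrangian gradients up to logarithmic factors.

Three questions remain open. For growing $\kappa$, the terms in $\sqrt T$ in \eqref{eq:cp2} and in Theorem \ref{th:low} differ by a factor $\kappa^{1/4}$, apart from logarithms. The lower bound uses the boundary of $U$, and we do not know whether it holds for $U=\R^n$. Finally, we have not proved it for randomized methods.

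\begin{thebibliography}{99}
\bibitem{Xu} Y. Xu, First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems, \emph{SIAM J. Optim.} 32, 2022.
\end{thebibliography}

\end{document}
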